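# How Much Adaptation Per Excursion Can Recurrent Adaptive MCMC Afford?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adaptive MCMC algorithms which, for each $\epsilon$, return infinitely often to a set where the $\epsilon$ convergence time is bounded. Yang stated that such an algorithm is ergodic if the adaptation between its $i$-th and $(i+1)$-th returns tends to zero. We show that this fails, even for summable adaptation, and we find the exact conditions.

Suppose that this adaptation is $O(\sigma_i)$ with $\sigma_i$ nonincreasing, and that all kernels are absolutely continuous with respect to one kernel preserving the target. No drift or minorization condition is assumed. Then the weak law of large numbers is guaranteed if and only if $\sum\sigma_i\log i<\infty$; for reversible kernels the condition becomes $\sum\sigma_i<\infty$. Ergodicity is guaranteed if and only if $\sigma_i=O(i^{-2})$, and the strong law if and only if $\sum i\sigma_i<\infty$. Both laws cover every integrable function, and the matching counterexamples have countable state spaces. Without the absolute continuity assumption, no positive rate guarantees ergodicity.

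## 1 Introduction

The efficiency of a Markov chain Monte Carlo (MCMC) algorithm for a target $\pi$ depends on its transition kernel, and a good kernel is seldom known in advance. Adaptive MCMC tunes the kernel during the run; see Gilks et al. (1998) [7] and Haario et al. (2001) [8]. Roberts and Rosenthal (2007) [13] proved ergodicity when the adaptation diminishes and the convergence time of the current kernel, from the current state, is bounded in probability. Their open problem 21 asks whether it suffices that this time be bounded infinitely often.

Yang (2007) [14] answered in the negative and proposed a repair, which measures the adaptation per excursion from the set of bounded convergence time. Theorem 6.2 of [14] states that ergodicity follows when this amount tends to zero. Corollary 6.8 of [14] concludes that recurrence and summable adaptation are enough.

We show that both statements are false, but that Yang's way of measuring adaptation leads to exact criteria. Assume the domination condition of Section 2.1, and let the adaptation in the $i$-th excursion be $O(\sigma_i)$, with $\sigma_i$ positive and nonincreasing. The table gives the necessary and sufficient condition for each conclusion to hold for all such algorithms.

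| Conclusion | Reversible kernels | General kernels |
|---|---|---|
| Weak law (WLLN) | $\sum\sigma_i<\infty$ | $\sum\sigma_i\log i<\infty$ |
| Ergodicity | $\sup i^2\sigma_i<\infty$ | $\sup i^2\sigma_i<\infty$ |
| Strong law (SLLN) | $\sum i\sigma_i<\infty$ | $\sum i\sigma_i<\infty$ |

Later convergence theorems rest on drift conditions or other quantitative control of the kernels. See Atchadé and Fort (2010) [1], Bai et al. (2011) [2], Fort et al. (2011) [6], Chimisov et al. (2018) [4], and Brown and Rosenthal (2024) [3]. Our positive results assume no such control, not even irreducibility. We know of no earlier exact conditions in this setting. The closest negative results are those of Pemantle and Rosenthal (1999) [12] and Craiu et al. (2015) [5]. There, interventions on a bounded set destabilize a chain, but they need not preserve $\pi$ or respect a prescribed rate.

Section 2 fixes the notation and Section 3 states the results. Section 4 constructs regeneration times, Section 5 proves the positive results, and Section 6 gives the counterexamples.

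## 2 Preliminaries

### 2.1 Adaptive MCMC

Let $\pi$ be a probability measure on a standard Borel space $\mathcal X$. Throughout, *kernel* means a $\pi$-invariant Markov kernel. Let $\{P_\gamma\}_{\gamma\in\mathcal Y}$ be a jointly measurable family of kernels. An adaptive algorithm is a process $(X_n,\Gamma_n)$ with fixed starting values, adapted to a filtration $(\mathcal G_n)$, such that

$$P(X_{n+1}\in A\mid\mathcal G_n)=K_n(X_n,A),\qquad K_n:=P_{\Gamma_n}.$$

Write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ and

$$d(K,K')=\sup_x\|K(x,\cdot)-K'(x,\cdot)\|,\qquad D_n=d(K_n,K_{n-1}).$$

As usual, $D_n$ is assumed $\mathcal G_n$-measurable. The algorithm is *ergodic* if $T(n)=\|P(X_n\in\cdot)-\pi\|\to0$. The WLLN, respectively the SLLN, holds for a real function $f$ if $n^{-1}\sum_{t<n}f(X_t)\to\pi(f)$ in probability, respectively almost surely.

Call the algorithm *dominated* if some kernel $R$ satisfies $P_\gamma(x,\cdot)\ll R(x,\cdot)$ for all $x,\gamma$. This holds for every countable family, and on every countable space with $\pi>0$. It also holds for Metropolis–Hastings kernels with proposal densities and a positive target density: take $R(x,\cdot)=(\delta_x+\pi)/2$.

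### 2.2 Recurrence Properties

Put

$$a_K^m(x)=\|K^m(x,\cdot)-\pi\|,\qquad \beta_K(m)=\pi(a_K^m).$$

Both are nonincreasing in $m$, and $|a_K^m-a_{K'}^m|\le m\,d(K,K')$.

Given $\epsilon$ and $m$, call the time $n$ *good* if $a^m_{K_n}(X_n)\le\epsilon$. In the notation of [13], this says $M_\epsilon(X_n,\Gamma_n)\le m$. The algorithm is *recurrent* if for each $\epsilon\in(0,1)$ there is $m=m(\epsilon)$ for which there are almost surely infinitely many good times $\tau_1<\tau_2<\cdots$. We then set

$$s_i=\sum_{\tau_i<n\le\tau_{i+1}}D_n .$$

This is Yang's quantity, up to a shift by one step which affects none of our conditions.

Let $\sigma=(\sigma_i)$ be positive and nonincreasing. A recurrent algorithm has *budget* $\sigma$ if each $m(\epsilon)$ can be chosen so that also $\sup_i s_i/\sigma_i<\infty$ almost surely.

### 2.3 Some Technical Results

We use three standard tools. See [9, Chapter 2] for the martingale results. Let $(\mathcal H_i)$ be a filtration.

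**(T1)** For any $Y_i\ge0$, stopping the second sum below and using Markov's inequality gives

$$P\Big(\sum Y_i\ge a,\ \sum E[Y_i\mid\mathcal H_i]\le b\Big)\le b/a .$$

So, almost surely, $\sum Y_i$ has a finite tail whenever $\sum E[Y_i\mid\mathcal H_i]$ does. The converse holds if the $Y_i$ are uniformly bounded and $\mathcal H_{i+w}$-measurable for a fixed $w$. This is Lévy's form of the Borel–Cantelli lemma, applied to each residue class modulo $w$.

**(T2)** If $Y_i\in L^2$ is $\mathcal H_{i+2}$-measurable, then $k^{-1}\sum_{i\le k}(Y_i-E[Y_i\mid\mathcal H_i])\to0$ almost surely on $\{\sum i^{-2}E[Y_i^2\mid\mathcal H_i]<\infty\}$. This is the martingale strong law, applied to odd and even $i$.

**(T3)** Let $Y$ have conditional law $\mu$. To *test $Y$ against $\nu$* is to let it pass with probability $\frac{d(\mu\wedge\nu)}{d\mu}(Y)$, using a fresh uniform variable. The test fails with conditional probability $\|\mu-\nu\|$, and the conditional law of $Y$ restricted to passing is at most $\nu$.

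For example, test each of the $w$ steps after time $n$ against $K_n$. This gives the freezing estimate of [13]: given $\mathcal G_n$, the law of $(X_n,\dots,X_{n+w})$ is within

$$e_n^w=w\,E[D_{n+1}+\dots+D_{n+w}\mid\mathcal G_n]\tag{2.1}$$

of that of the $K_n$-chain started at $X_n$. By (T1), $\sum_ne^w_n<\infty$ almost surely on $\{\sum D_n<\infty\}$.

## 3 Ergodicity And The Laws Of Large Numbers

### 3.1 The Main Results

**Theorem 3.1 (Sufficiency).** *Consider a dominated, recurrent algorithm.*

*(a) Suppose it has budget $\sigma$. If $\sum\sigma_i\log i<\infty$, or if every $P_\gamma$ is reversible and $\sum\sigma_i<\infty$, then the WLLN holds for every $\pi$-integrable $f$.*

*(b) If it has budget $\sigma$ with $\sup i^2\sigma_i<\infty$, then it is ergodic.*

*(c) If $\sum i\,s_i<\infty$ almost surely for each $\epsilon$, then it is ergodic and the SLLN holds for every $\pi$-integrable $f$. This covers every budget with $\sum i\sigma_i<\infty$.*

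**Theorem 3.2 (Necessity).** *In each case below there is an algorithm with budget $\sigma$ and the stated properties. It runs on a countable space with $\pi>0$, and its kernels are irreducible and aperiodic.*

*(a) If $\sum\sigma_i=\infty$: the kernels are reversible, and the WLLN fails for an indicator function.*

*(b) If $\sum\sigma_i\log i=\infty$: the WLLN fails for an indicator function.*

*(c) If $\sup i^2\sigma_i=\infty$: the kernels are reversible, $\sum D_n\le1$, and $\limsup T(n)=1$.*

*(d) If $\sum i\sigma_i=\infty$: the kernels are reversible, and the SLLN fails almost surely for an indicator function.*

Part (c) refutes Theorem 6.2 and Corollary 6.8 of [14]. The proof there freezes the kernel at a time which is not a stopping time, and it does not control how long the coupling must last. The corollary has the following exact replacement.

**Theorem 3.3.** *A dominated, recurrent algorithm with $\sum nD_n<\infty$ almost surely is ergodic and satisfies the SLLN for every $\pi$-integrable $f$. Conversely, let $\kappa_n\ge0$ satisfy $\sum n\kappa_n=\infty$. Then some recurrent algorithm with reversible kernels, on a countable space with $\pi>0$, has $D_n\le\kappa_n$ and $\limsup T(n)=1$.*

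Since $\sum is_i\le\sum nD_n$, the first half follows from Theorem 3.1(c).

### 3.2 The Domination Condition

The next example uses Yang's device of altering a kernel on a null set.

**Proposition 3.4.** *Without domination, no budget $\sigma$ guarantees ergodicity.*

*Proof.* Let $\pi$ be uniform on $[0,1]$. For $\eta\in(0,\frac12]$ and finitely supported $c:(0,1]\to[0,\frac12]$, define

$$P(0,\cdot)=\pi,\qquad P(x,\cdot)=\eta\pi+c(x)\delta_0+(1-\eta-c(x))\delta_x\quad(x\ne0).$$

These kernels are $\pi$-invariant and uniformly ergodic. Put $c_j=2^{-j-1}\min(\sigma_{2j},1)$, $t_1=1$ and $t_{j+1}=t_j+\lceil j/c_j\rceil+1$. Choose decreasing positive $\eta_j\le\min\{c_{j+1},1/(jt_{j+1})\}$.

Start with $X_0=1$, $c=0$ and $\eta=c_1$. At time $t_j$ set $\eta=\eta_j$. If $X_{t_j}>\frac12$, or if $j$ is even and $X_{t_j}\neq0$, also add $c_j$ to $c(X_{t_j})$. Thus $D_{t_j}\le2c_j$.

With probability tending to one, an addition causes the state to be redrawn from $\pi$ by time $t_{j+1}$, while a state with $c=0$ stays put. Hence $P(X_{t_{j+2}}\le\frac12)\to\frac34$ along even $j$.

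The chain visits $0$ infinitely often. For $m=1$ these visits are the only late good times. Each uses up an addition, because a point other than $0$, once left, is almost surely never revisited. So for large $i$ we have $\tau_i>t_{\lceil i/2\rceil}$, and $s_i\le2\sum_{j\ge i/2}c_j\le2\sigma_i$. □

## 4 Regeneration Of The Adaptive Chain

In Sections 4 and 5 we assume one of the hypotheses of Theorem 3.1. Each gives $\sum D_n<\infty$, so $K_n$ converges in the metric $d$ to a random kernel $K_\infty$. This limit may encode the whole path, so we cannot condition on it. We use it only in pathwise estimates.

### 4.1 The Limit Kernel

**Lemma 4.1.** *For all $\epsilon\in(0,1)$ outside a countable set, $\pi\{a_{K_\infty}^{m(\epsilon)}<\epsilon\}>0$ almost surely. Moreover, $\beta_{K_\infty}(k)\to0$ almost surely.*

*Proof.* **Step 1.** Let $B$ be a $\mathcal G_N$-measurable random set. We show that on $\{\pi(B)=0\}$ it is visited finitely often.

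The set $\bar B=\{x:\sum_{k\ge0}R^k(x,B)>0\}$ contains $B$, and it is null because $R$ is invariant. If $x\notin\bar B$, then $R(x,\bar B)=0$, so $P_\gamma(x,\bar B)=0$ for all $\gamma$. Thus after time $N$ the chain never enters $\bar B$ from outside. At a good time $n\ge N$, (2.1) gives $P(X_{n+m}\notin\bar B\mid\mathcal G_n)\ge1-\epsilon-e_n^m$. By (T1) the chain does leave $\bar B$.

**Step 2.** Let $\alpha_m$ be the $\pi$-essential infimum of $a^m_{K_\infty}$, and take $m=m(\epsilon)$. Suppose $\epsilon<q<\alpha_m$ for a rational $q$. For large $N$, the set $\{a^m_{K_N}\le q\}$ is then null, and it contains $X_n$ at every good time $n\ge N$. By Step 1 this has probability zero. So $\alpha_{m(\epsilon)}\le\epsilon$ almost surely. The inequality is almost surely strict unless $\epsilon$ is an atom of the law of some $\alpha_m$. This proves the first claim.

**Step 3.** Fix a realization $K=K_\infty$ and let $H=\lim_ka_K^k$. Since $a_K^{k+1}\le Ka_K^k$, we have $H\le KH$, with equality $\pi$-a.e. by invariance. For the stationary $K$-chain this gives $E(H(X_1)-H(X_0))^2=0$.

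Hence $A=\{H<\epsilon\}$ satisfies $K^k(x,A)=1$ for all $k$ and almost all $x\in A$. For $\epsilon$ as in the first claim, $\pi(A)>0$, so such an $x$ exists. Then $1-\pi(A)\le H(x)<\epsilon$. Letting $\epsilon\downarrow0$ along a sequence gives $H=0$ almost everywhere. □

Fix a nonexceptional $\epsilon<\frac12$, its $m=m(\epsilon)$, and an integer $\ell\ge1$. Put $L=m+\ell$ and $\Omega_\ell=\{\beta_{K_\infty}(\ell)<\frac12\}$. By the lemma, $P(\Omega_\ell)\to1$ as $\ell\to\infty$.

### 4.2 Splitting A Fixed Kernel

We use Nummelin's splitting [10, Chapter 5], in the retrospective form of Mykland et al. [11]. We need a minorization that is Lipschitz in the kernel.

Let $q_K^j(x,\cdot)\in[0,1]$ be the $\pi$-density of $K^j(x,\cdot)\wedge\pi$. All densities are chosen jointly measurable. Define

$$b_K(z)=1-\int q^\ell_K(y,z)\,\pi(dy),\qquad u_K=(\epsilon-a_K^m)^+,\qquad v_K=(\tfrac12-b_K)^+ .$$

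Since $qq'\ge q+q'-1$ on $[0,1]^2$,

$$K^L(x,dz)\ge(1-a^m_K(x)-b_K(z))^+\,\pi(dz)\ge u_K(x)v_K(z)\,\pi(dz).$$

Also

$$|u_K-u_{K'}|\le m\,d(K,K'),\qquad \pi(|v_K-v_{K'}|)\le2\ell\,d(K,K').\tag{4.1}$$

Set $p_K=\pi(u_K)\pi(v_K)$, which is continuous in $K$, and set $\nu_K=v_K\pi/\pi(v_K)$. Since $\pi(b_K)=\beta_K(\ell)$, Lemma 4.1 gives $p_{K_\infty}>0$ on $\Omega_\ell$.

Let $g_K(x,\cdot)\in[0,1]$ be the density of $u_K(x)v_K\pi$ with respect to $K^L(x,\cdot)$. Take it to be zero when $u_K(x)\pi(v_K)=0$. A *block* is an interval $[t,t+L]$ with $t\in L\mathbb Z$. *Mark* each block of the $K$-chain independently with probability $g_K(X_t,X_{t+L})$. Given the history up to $t$ and a mark, $X_{t+L}$ has law $\nu_K$.

Let $\hat K(x,\cdot)$ be the joint law of a block started at $x$ and its mark. With $d=d(K,K')$, (4.1) gives

$$\int|g_K-g_{K'}|(x,z)\,K^L(x,dz)\le(2L+m+2\ell)d .$$

The path laws differ by at most $Ld$, so

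$$\|\hat K(x,\cdot)-\hat K'(x,\cdot)\|\le5L\,d(K,K').\tag{4.2}$$

A *tour* starts from $\nu_K$ and stops at the end of its first marked block. Let $\Lambda_K$ denote its law and expectation, and let $\xi$ be its number of blocks. For $f\geq 0$ put

$$Z_f=\sum_{0\le n<\xi L}f(X_n),\qquad N_j=\#\{0\le n<jL:a_K^m(X_n)\le\tfrac12\}.$$

**Lemma 4.2.** *Let $Q$ be a kernel with $p_Q>0$ and $\beta_Q(k)\to0$. There are constants $c,\Delta$ such that the following hold for all kernels $K$ close enough to $Q$.*

*(i) $\Lambda_K(Z_f)\le L\pi(f)/p_K$, with equality for $K=Q$. In particular $\Lambda_K(\xi)\le1/p_K$.*

*(ii) $\|\Lambda_K-\Lambda_Q\|\le c\,d(K,Q)$.*

*(iii) Whenever the $K$-chain has $a^m_K(X_n)\le\frac12$, a marked block lies in $[n,n+\Delta]$ with conditional probability at least $\frac14$. Also $\Lambda_K(N_\xi>r)\le ce^{-r/c}$.*

*(iv) If $K$ is reversible, then $\Lambda_K\big(\sum_{j<\xi}N_j\big)\le c$.*

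*Proof.* Consider the two-sided stationary marked $K$-chain. For $j\ge0$, let $E_j$ be the event that the last marked block ending by time $0$ ends at $-jL$. Each block is marked with probability $p_K$, and the chain then restarts from $\nu_K$. So for $F\ge0$ we have Kac's formula

$$p_K\,\Lambda_K\Big(\sum_{j<\xi}F(X_0,\dots,X_{(j+1)L})\Big)=\sum_{j\ge0}E\big[F(X_{-jL},\dots,X_L);E_j\big].\tag{4.3}$$

The events $E_j$ are disjoint. For $K=Q$ the marked blocks form a mixing sequence, so the $E_j$ have total probability one. Taking $F$ to be the sum of $f$ over the last block, without its endpoint, proves (i).

For (ii), test the start of a $Q$-tour against $\nu_K$ and its blocks against $\hat K$. By (4.1) and (4.2), some test fails with probability at most $(2\ell/\pi(v_Q)+5L/p_Q)\,d(K,Q)$.

For (iii), choose $w$ so that $w$ consecutive blocks of the stationary $Q$-chain contain a mark with probability greater than $\frac34$. By (4.2) the same holds for nearby $K$. If $a_K^m(X_n)\le\frac12$, the conditional law at the first block boundary from time $n+m$ on is within $\frac12$ of $\pi$. This proves the first claim with $\Delta=(w+2)L$. Applying it at every $\Delta$-th such visit gives $\Lambda_K(N_\xi>k\Delta)\le(3/4)^k$.

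For (iv), let $N^-$ count the times $n<0$ at which $a_K^m(X_n)\le\frac12$ and no marked block lies in $[n,0]$. By (4.3), $p_K\Lambda_K(\sum_{j<\xi}N_j)\le EN^-$. The reversed stationary chain is again a $K$-chain, and $w$ of its blocks still contain a mark with probability greater than $\frac34$. So the argument for (iii), run backwards, gives $P(N^->k\Delta)\le(3/4)^k$. □

Part (iv) is our only use of reversibility in the positive results.

### 4.3 Splitting The Adaptive Chain

Mark the block $[t,t+L]$ of the adaptive chain with probability $g_{K_t}(X_t,X_{t+L})$. The uniform variables used to mark or test a block are adjoined to the filtration at its end. By (2.1) and (4.2), for any $\mathcal G_t$-measurable kernel $K$,

$$\big\|\mathcal L(\text{block and mark}\mid\mathcal G_t)-\hat K(X_t,\cdot)\big\|\le e^L_t+5L\,d(K_t,K).\tag{4.4}$$

Let $S_1<S_2<\cdots$ be the starting times of the marked blocks. A mark requires $u_{K_t}(X_t)>0$. Hence $S_i=\tau_k$ for some $k\ge i$.

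**Lemma 4.3.** *Almost surely on $\Omega_\ell$, every $S_i$ is finite.*

*Proof.* Fix $\Delta$. By (2.1) and (4.4), the $\mathcal G_n$-conditional probability of a marked block in $[n,n+\Delta]$ differs from that for the $K_n$-chain by $O(e_n^\Delta)$, which tends to zero. Apply Lemma 4.2(iii) with $Q=K_\infty$. For some $\Delta$, this probability exceeds $\frac15$ at all late good times. Now use (T1) for each $\Delta$. □

Put $K^{(i)}=K_{S_i}$, and let $W_i=(X_n)_{S_i+L\le n\le S_{i+1}+L}$ be the $i$-th tour. Consider the filtration, indexed by $t\in\{0,L,2L,\dots\}$, generated by $\mathcal G_t$ and the mark of $[t,t+L]$. For this filtration $S_i$ is a stopping time; let $\mathcal H_i$ be the corresponding $\sigma$-field. Then $K^{(i)}$ is $\mathcal H_i$-measurable and $W_i$ is $\mathcal H_{i+2}$-measurable. Quantities attached to tour $i$ are set to zero if $S_i=\infty$.

We compare the algorithm with one that adapts only at regenerations, as in [7]. Given $\mathcal H_i$, test the start of $W_i$ against $\nu_{K^{(i)}}$. Given $\mathcal G_t$, test each block $[t,t+L]$ of $W_i$, with its mark, against $\hat K^{(i)}(X_t,\cdot)$.

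Call a block *live* if all earlier tests in its tour have passed. Let $\xi_i^*$ be the number of live blocks of tour $i$. Let $A_i$ be the event that tour $i$ is finite and passes all its tests. Successive conditioning and (T3) give the following comparison.

**(C)** Given $\mathcal H_i$, the law of the first $j$ blocks of $W_i$, restricted to the event that they exist and that they and the start pass, is at most the corresponding law under $\Lambda_{K^{(i)}}$. In particular, $P(W_i\in\cdot\,,A_i\mid\mathcal H_i)\le\Lambda_{K^{(i)}}$.

Write $\Lambda_\infty=\Lambda_{K_\infty}$ and $\delta_i=\|\mathcal L(W_i\mid\mathcal H_i)-\Lambda_\infty\|$.

**Lemma 4.4.** *Almost surely on $\Omega_\ell$, the event $A_i$ occurs for all large $i$, and $\delta_i\to0$. Under the hypothesis of Theorem 3.1(c), also $\sum\delta_i<\infty$.*

*Proof.* We work on $\Omega_\ell$ and use Lemma 4.2 with $Q=K_\infty$. Constants $C$ may be random.

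Given $\mathcal G_t$, the law of $X_{t+L}$ restricted to a mark is within $e_t^L$ of a multiple of $\nu_{K_t}$. So a mark followed by a failed start has conditional probability at most $2e_t^L$. By (T1), finitely many starts fail.

By (4.4) and (T1), finitely many live blocks fail provided that

$$\sum_iG_i<\infty,\qquad\text{where } G_i=\sum_{\substack{[t,t+L]\text{ live}\\ \text{in tour }i}}\ \sum_{S_i<n\le t}D_n .\tag{4.5}$$

The first failure in a tour occurs at its start or in a live block. Hence (4.5) implies the first claim.

**Under (a) or (b).** Note that (b) implies the first condition in (a). For large $i$, every good time $n\ge S_i$ has $a^m_{K^{(i)}}(X_n)\le\frac12$. It also has index at least $i$. Computing $N_j$ from $W_i$ and $K^{(i)}$, we get

$$G_i\le C\sigma_i\sum_{j<\xi_i^*}(L+N_j).$$

In the reversible case, (C) and Lemma 4.2(i),(iv) show that the last sum has eventually bounded conditional mean given $\mathcal H_i$. Then $\sum\sigma_i<\infty$ and (T1) give (4.5).

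In the general case, (C) and Lemma 4.2(iii) give, for large $i$,

$$P\Big(\max_{j<\xi_i^*}N_j>r\ \Big|\ \mathcal H_i\Big)\le ce^{-r/c}.$$

Apply (T1) with $r=k\log i$ for each integer $k$. It follows that the maximum is $O(\log i)$, so $G_i\le C\sigma_i(\log i)\xi^*_i$ eventually. Since $E[\xi_i^*\mid\mathcal H_i]\le1/p_{K^{(i)}}$ is eventually bounded, (T1) again gives (4.5).

**Under (c).** Let $V_i=\sum_{S_i<n\le S_{i+1}}D_n$. Then

$$\sum_id(K^{(i)},K_\infty)\le\sum_iiV_i\le\sum_kks_k<\infty.\tag{4.6}$$

By (C) and Lemma 4.2(ii), for large $i$,

$$P(\xi_i^*>i\mid\mathcal H_i)\le\Lambda_\infty(\xi>i)+c\,d(K^{(i)},K_\infty).$$

This is summable. So eventually $G_i\le\xi_i^*V_i\le iV_i$, which gives (4.5).

Finally, $\sum P(A_i^c\mid\mathcal H_i)<\infty$ by (T1). For large $i$, (C) gives

$$\delta_i\le P(A_i^c\mid\mathcal H_i)+c\,d(K^{(i)},K_\infty).$$

Thus $\delta_i\to0$, and under (c) the sum is finite by (4.6). □

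## 5 The Proof Of Theorem 3.1

For the two laws it suffices to treat $f\ge0$ and to work on $\Omega_\ell$. Put $Z_i=Z_f(W_i)$ and $\mu=L/p_{K_\infty}$, so that $\Lambda_\infty(Z_f)=\mu\pi(f)$.

### 5.1 The Proof Of The WLLN

This argument is valid under each of the three hypotheses. For fixed $M$, (T2) and $\delta_i\to0$ give

$$\frac1k\sum_{i\le k}(Z_i\wedge M)\to\Lambda_\infty(Z_f\wedge M)\quad\text{a.s.}$$

Let $Y_i=(Z_i-M)^+1_{A_i}$. By (C) and Lemma 4.2(i),(ii), for large $i$,

$$E[Y_i\mid\mathcal H_i]\le\frac{L\pi(f)}{p_{K^{(i)}}}-\Lambda_{K^{(i)}}(Z_f\wedge M)\longrightarrow\Lambda_\infty((Z_f-M)^+).$$

Given $\eta>0$, choose $M$ so that this limit is below $\eta^2$ except on an event of probability at most $\eta$. Outside that event, Lemma 4.4 shows that $(Z_i-M)^+$ eventually equals $Y_i1\{E[Y_i\mid\mathcal H_i]\le\eta^2\}$. By Markov's inequality, an average of the latter variables exceeds $\eta$ with probability at most $\eta$. Therefore

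$$\frac1k\sum_{n<S_{k+1}+L}f(X_n)\to\mu\pi(f),\qquad\frac{S_k}k\to\mu\tag{5.1}$$

in probability. The second limit is the case $f=1$ of the first.

Every sequence of integers $n\to\infty$ has a subsequence along which (5.1) holds almost surely at $k=\lfloor qn\rfloor$ for all rational $q>0$. Take rationals on either side of $1/\mu$ and use $f\ge0$. This gives $n^{-1}\sum_{t<n}f(X_t)\to\pi(f)$ along the subsequence, and so proves the WLLN. The same argument shows, for $a>0$, that

$$n^{-1}\#\{i:S_i\le an\}\to a/\mu\quad\text{in probability on }\Omega_\ell.\tag{5.2}$$

### 5.2 The Proof Of The SLLN

Under (c) we have $\sum\delta_i<\infty$. Since $\Lambda_\infty(Z_f)<\infty$, the right sides of

$$P(Z_i>i\mid\mathcal H_i)\le\Lambda_\infty(Z_f>i)+\delta_i,$$

$$i^{-2}E[(Z_i\wedge i)^2\mid\mathcal H_i]\le i^{-2}\Lambda_\infty((Z_f\wedge i)^2)+\delta_i$$

are summable. Also $|E[Z_i\wedge i\mid\mathcal H_i]-\Lambda_\infty(Z_f\wedge i)|\le i\delta_i$, and $k^{-1}\sum_{i\le k}i\delta_i\to0$ by Kronecker's lemma. By (T1) and (T2), the limits (5.1) now hold almost surely. The SLLN follows by monotonicity.

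### 5.3 The Proof Of Ergodicity

Both (b) and (c) give $\sup_ii\sum_{k\ge i}s_k<\infty$ almost surely. Recall that each $S_i$ is good and that $P(\Omega_\ell)\to1$. So (5.2) has two consequences.

First, $U_n=n\sum_{t>n/2}D_t$ is bounded in probability. Second, fix $\eta\in(0,\frac12)$ and let $\zeta_n$ be the first good time from $(1-\eta)n$ on. Then $P(\zeta_n\le n-m)\to1$.

Test every step from the stopping time $\zeta_n$ until time $n$ against $K_{\zeta_n}$. The conditional failure probabilities add up to at most $\eta U_n$. By (T1), some test fails with probability at most $\sqrt\eta+P(U_n>\eta^{-1/2})$. For every measurable $B$,

$$P(X_n\in B,\ \zeta_n\le n-m,\ \text{all tests pass})\le E\big[K_{\zeta_n}^{\,n-\zeta_n}(X_{\zeta_n},B);\ \zeta_n\le n-m\big]\le\pi(B)+\epsilon .$$

Hence

$$\limsup_nT(n)\le\epsilon+\sqrt\eta+\sup_nP(U_n>\eta^{-1/2}).$$

Let $\eta\downarrow0$, and then let $\epsilon\downarrow0$ through nonexceptional values. This completes the proof of Theorem 3.1. □

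## 6 The Counterexamples

### 6.1 A Common Framework

Put $h_i=\min(\sigma_{5i},1/(2i))$. Each divergence condition in Theorem 3.2 passes from $\sigma$ to $h$. This is clear if $h_i=\sigma_{5i}$ eventually. Otherwise monotonicity gives $\sum_{i/2<j\le i}h_j\ge\frac14$ infinitely often, and all four conditions hold for $h$.

Each example has a countable state space, partitioned into a *core* $C\ni0$ and finite *traps* $B_1,B_2,\dots$, with $\pi(0)\ge\frac14$. There is an irreducible aperiodic kernel $P_0$ such that:

- $P_0(x,0)\ge\frac14$ on $C$, and $P_0(x,C)=1$ on $C\setminus\{0\}$;
- $P_0(x,0)=\lambda_k=1-P_0(x,x)$ on $B_k$.

The numbers $\frac18\ge\lambda_k\downarrow0$ will be chosen as small as needed. We start at $0$, and the *$i$-th cycle* runs from the $i$-th visit to $0$ until the next.

**Lemma 6.1.** *Suppose all cycles are finite and $d(K_n,P_0)\le\eta_i$ during cycle $i$, for constants $\eta_i\to0$. Suppose the adaptation from any visit to $C$ in cycle $i$ until the next visit to $C$ totals at most $2h_i$. Then the algorithm is recurrent with budget $\sigma$.*

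*Proof.* Fix $\epsilon\in(0,1)$. Under $P_0$, the hitting time of $0$ has uniformly geometric tails on $C$, and $P_0^n(0,\cdot)\to\pi$. So we can choose $m$ with $a^m_{P_0}\le\epsilon/2$ on $C$.

On $B_k$ we have $a^m_{P_0}\ge(1-\lambda_k)^m-\pi(B_k)$, which tends to $1$. Hence there is a set $F=C\cup B_1\cup\dots\cup B_{k_0}$ such that, in all late cycles, every visit to $C$ is good and every good time is a visit to $F$.

Since $\inf_FP_0(\cdot,0)>0$, the number of visits to $F$ in a late cycle is conditionally dominated by a fixed geometric variable. Its conditional law converges to that under $P_0$, whose mean is $\pi(F)/\pi(0)\le4$. By (T2), the first $i$ cycles eventually contain at most $5i$ good times.

So if a late $\tau_j$ lies in cycle $i$, then $j\le5i$. The interval $[\tau_j,\tau_{j+1}]$ lies between consecutive visits to $C$, which gives $s_j\le2h_i\le2\sigma_j$. □

The reversible examples use $\mathcal X=\{0,1,2,\dots\}$, $\pi(k)=2^{-k-1}$, $C=\{0\}$ and $B_k=\{k\}$. For $\rho\in[0,\frac12]$ and $k\ge1$, set

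$$P_\rho(k,0)=\max(\lambda_k,\rho),\qquad P_\rho(0,k)=2^{-k}\max(\lambda_k,\rho),\tag{6.1}$$

with the remaining mass on the diagonal. These kernels are reversible, irreducible and aperiodic, and $d(P_\rho,P_{\rho'})\le|\rho-\rho'|$. Under each of them a cycle has mean length $2$.

### 6.2 The Proof Of Theorem 3.2(a) And (d)

**(a)** Use $\rho=h_i$ at the $i$-th visit to $0$, and $\rho=0$ away from $0$. Lemma 6.1 applies. Choose $I_k$ with $\sum_{i\le I_k}h_i\ge k2^k$, and then $\lambda_k\le1/(k^2I_k)$.

Cycle $i$ enters $k$ with probability at least $2^{-k}h_i$. So with probability at least $1-e^{-k}-1/k$, one of the first $I_k$ cycles lasts more than $kI_k$ steps. The fraction of the first $kI_k$ steps spent at $0$ is then at most $1/k$, so the WLLN fails.

**(d)** Throughout cycle $i$ use

$$\rho_i=\sum_{j\ge i}\min\Big(h_j,\frac1{2j(j+1)}\Big)\le\frac1{2i}.$$

Lemma 6.1 applies. The monotonicity argument used for $h$ shows that

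$$\sum_i\rho_i=\sum_jj\min\Big(h_j,\frac1{2j(j+1)}\Big)=\infty.$$

Choose $I_k$ with $\sum_{i\le I_k}\rho_i\ge2^k$, and then $\lambda_k\le\rho_{I_k}$. The cycle lengths $l_i$ are independent, and

$$\sum_iP(l_i>i)\ge\sum_k2^{-k}\sum_{i\le I_k}\rho_i(1-\rho_i)^i=\infty .$$

So almost surely $l_i>i$ infinitely often. But on any path where the frequency of $0$ tends to $\frac12$, we have $(l_1+\dots+l_i)/i\to2$, and hence $l_i/i\to0$. □

### 6.3 The Proof Of Theorem 3.2(c)

We arrange many chances for a long cycle to cover one fixed time. This timing idea appears in [12]; here it must also respect invariance and the budget.

We use (6.1) with a deterministic value $\rho_i$ throughout cycle $i$, defined in stages. Put $I_0=0$ and $\lambda_0=\frac18$. Suppose $I_{k-1}$ and $\lambda_1,\dots,\lambda_{k-1}$ are fixed.

Choose $\delta>0$ and a Lipschitz function $g\ge0$ on $[0,1]$, vanishing outside $[\frac12,1-\delta]$, such that

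$$g(t)\le\frac1{k(1-t)},\qquad\int_0^1g>k2^k .$$

For a large $I=I_k\ge2I_{k-1}+2$, set $\rho_i=g(i/I)/I$ for $I_{k-1}<i\le I$. Since $\sup i^2h_i=\infty$, there are arbitrarily large $I$ with

$$\operatorname{Lip}(g)\le I^2h_I,\qquad\frac{\operatorname{Lip}(g)}I\le\min(\lambda_{k-1},2^{-k}),\qquad\sum_{I_{k-1}<i\le I}\rho_i\ge k2^k .$$

These conditions give $|\rho_{i+1}-\rho_i|\le h_i$, $\rho_i\to0$ and $\sum D_n\le1$. In particular Lemma 6.1 applies.

Call a cycle of this stage *deep* if it enters a state $\ge k$. Put $l_i'=1$ for deep cycles and $l_i'=l_i$ for all others. Within the stage $\rho_i\le\lambda_{k-1}$, so the $l_i'$ are i.i.d. Their law depends only on $\lambda_1,\dots,\lambda_{k-1}$ and has mean $\mu\in[1,2]$. The earlier cycles have total mean length $2I_{k-1}$.

Thus we may take $I$ so large that, whatever $\lambda_k,\lambda_{k+1},\dots$ are,

$$\max_{i\le I}\Big|\sum_{j<i}l_j'-\mu i\Big|\le\delta I$$

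with probability at least $1-1/k$. Now choose $\lambda_k\le1/(kI)$ and put $n_k=\lfloor\mu I\rfloor+1$.

Let $J$ be the index of the first deep cycle, and $t_J$ its starting time. Cycle $i$ is deep with probability at least $2^{-k}\rho_i$. So with probability at least $1-e^{-k}-1/k$, we have $J\le(1-\delta)I$ and $|t_J-\mu J|\le\delta I$. These imply

$$0\le n_k-1-t_J\le3(I-J).$$

The state entered at time $t_J+1$ is left with probability at most $\max(\lambda_k,\rho_J)\le1/(k(I-J))$ per step. Therefore

$$P(X_{n_k}\ge k)\ge1-e^{-k}-4/k .$$

Since $\pi\{k,k+1,\dots\}=2^{-k}$, we get $T(n_k)\to1$. □

### 6.4 The Proof Of Theorem 3.2(b)

The logarithm comes from advance warning. The chain reaches a trap through a corridor of about $\log i$ good states. Each of them allows a further adaptation of order $h_i$ before the chain arrives.

**The kernels.** Take each $1/\lambda_k$ to be an integer. Let $\mathcal L_k$ be disjoint sets of $1/\lambda_k$ labels. The states and their weights are:

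- the state $0$, of weight $1$;
- each label $y\in\mathcal L_k$, of weight $w(y)=2^{-k}\lambda_k$;
- corridor states $(y,j)$ with $j\ge1$, of weight $2^{-j}w(y)$;
- states $z_k$ with $k\geq 1$, of weight $w(z_k)=2^{-k}$.

The weights sum to $4$, and $\pi$ is proportional to them. The core consists of $0$ and the corridors, and $B_k=\mathcal L_k\cup\{z_k\}$.

Under $P_0$, the state $0$ moves to $(y,1)$ with probability $w(y)/2$, and to $x\in B_k$ with probability $\lambda_kw(x)$. The state $(y,j)$ moves to $(y,j+1)$ or to $0$, each with probability $\frac12$. A state in $B_k$ moves to $0$ with probability $\lambda_k$. All remaining mass is on the diagonal. Inflow equals outflow at each state other than $0$, so $P_0$ is invariant.

Given an integer $r\ge1$, a number $0\le\rho\le2^{-r-2}$ and a function $c\ge0$ on the labels, put $\rho(y)=\min(\rho,c(y))$. Define $P_{r,\rho,c}$ by three changes to $P_0$:

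1. From $(y,r)$, divert probability $2^r\rho$ from the move to $0$ into a move to $y$.
2. From $y\in\mathcal L_k$, add a move to $z_k$ with probability $\rho(y)$ and a move to $0$ with probability $\rho-\rho(y)$.
3. From $z_k$, add a move to $0$ with probability $\lambda_k\sum_{y\in\mathcal L_k}\rho(y)$.

The moves in 2 and 3 are taken from the diagonal. The added inflow and outflow both equal $w(y)\rho$ at $y$, and both equal $\sum_{y\in\mathcal L_k}w(y)\rho(y)$ at $z_k$. So $\pi$ is still invariant. These kernels are irreducible and aperiodic, they equal $P_0$ when $\rho=0$, and

$$d(P_{r,\rho,c},P_{r,\rho',c'})\le2^r|\rho-\rho'|+\sup|c-c'| .\tag{6.2}$$

**The adaptive scheme.** Start with $c=0$ and use $P_0$ for three cycles. For $4^r\le i<4^{r+1}$, put $\theta_r=h_{4^{r+1}}$ and run cycle $i$ with depth $r$ and

$$\rho_i=\theta_r\min\{r,\ 2^{-r}(i-4^r),\ 2^{-r}(4^{r+1}-i)\}.$$

On each arrival at a corridor state $(y,j)$, add $\theta_r$ to $c(y)$.

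We have $2^r\rho_i\le r2^{-r-3}\to0$, and $\rho_i=0$ when the depth changes. By (6.2), the adaptation between consecutive core visits is at most $\theta_r\le h_i$. Lemma 6.1 applies.

**Failure of the WLLN.** Since $r\le2^r$, at least $4^r$ indices at depth $r$ have $\rho_i=r\theta_r$. By condensation,

$$\sum_i\rho_i\ge\sum_rr4^rh_{4^{r+1}}=\infty .$$

Cycle $i$ enters $B_k$ through a corridor with conditional probability $2^{-k}\rho_i$. Its label then has $c(y)\ge r\theta_r\ge\rho_i$, so the extra move from $y$ to $0$ has been removed. At most $i$ labels have $c>0$. Hence the chain leaves $B_k$ with probability at most $(i+1)\lambda_k$ per step.

Choose $I_k$ with $\sum_{i\le I_k}\rho_i\ge k2^k$, and then $\lambda_k\le1/(k^2I_k(I_k+1))$. As in part (a), with probability at least $1-e^{-k}-1/k$ the fraction of the first $kI_k$ steps spent at $0$ is at most $1/k$. Since $\pi(0)=\frac14$, the WLLN fails. □

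### 6.5 The Proof Of The Converse In Theorem 3.3

Use the reversible kernels $(1-\rho)P_0(x,\cdot)+\rho\pi$, with $P_0$ from (6.1). We define consecutive time intervals, starting at time $0$. On the $j$-th interval $[a,b]$ set

$$\rho_n=\min\Big\{\frac1j,\ \sum_{a<t\le n}\kappa_t,\ \sum_{n<t\le b}\kappa_t\Big\}.$$

This profile vanishes at both ends, and $|\rho_n-\rho_{n-1}|\le\kappa_n$. Since $\sum_n\sum_{t>n}\kappa_t=\infty$, we can choose $b$ so that $\sum_{n=a}^b\rho_n\ge1$.

On each interval the algorithm either follows the profile or keeps $\rho=0$. In both cases $D_n\le\kappa_n$. Following the profile produces a draw from $\pi$ with probability at least $1-e^{-1}$. The final state then has conditional law at least $\pi/2$.

Group the intervals into stages. Stage $k$ has $k2^{k+2}$ intervals and ends at time $n_k$. Take $\lambda_k\le1/(kn_k)$. Follow the profile on the first interval of the stage, and on each later interval which does not start with the chain at $k$.

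With probability at least $1-e^{-k}$, some interval of the stage ends at $k$. The chain then stays there until $n_k$ with probability at least $1-1/k$. So $T(n_k)\to1$.

The first interval of each stage ends at $0$ with conditional probability at least $\frac14$, so $0$ is visited infinitely often. Since $K_n\to P_0$ and $a_{P_0}^m(0)\to0$ as $m\to\infty$, the algorithm is recurrent. □
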